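\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}

\newtheorem{algorithm}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}

\title{A Short Convergence Proof for Total Variation Image Reconstruction from Random Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
FTVCS is an alternating minimization algorithm of Xiao and Yang for recovering an image from random projections under total variation (TV) regularization. We give a short, self-contained proof that it converges globally and $q$-linearly for the full range of step sizes. One application of Pythagoras' theorem yields convergence, together with finite convergence of certain auxiliary variables. The rate follows from the same inequality: if it failed, the iterates would approach their limit along a segment of solutions, which is impossible because they never move away from any solution. The proof uses no eigenvalue decomposition, error bound or Hoffman lemma, and assumes neither uniqueness nor nondegeneracy. The same identity gives convergence of the companion inexact alternating direction method. Examples on four pixels show that the statements are sharp.
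\end{abstract}

\begin{keywords}
Total variation, compressive sensing, alternating minimization, Fej\'er monotonicity, $q$-linear convergence
\end{keywords}

\begin{AMS}
68U10, 65K10, 90C25
\end{AMS}

\pagestyle{myheadings} \thispagestyle{plain}
\markboth{A Short Convergence Proof for TV Image Reconstruction}{A Short Convergence Proof for TV Image Reconstruction}

\section{Introduction}
In compressive imaging, an $n\times n$ image has to be recovered from a vector $f\in\R^m$ of noisy linear measurements, taken by a matrix $A\in\R^{m\times n^2}$ with few rows. A common remedy for the missing information is the total variation (TV) regularizer of Rudin, Osher and Fatemi \cite{ROF}. It leads to the model
\begin{equation}\label{tv}
\min_u\ \sum\nolimits_i\|D_iu\|+\frac{\mu}{2}\|Au-f\|^2,
\end{equation}
where $D_iu\in\R^2$ is the discrete gradient at pixel $i$ and $\mu>0$. Following \cite{WYYZ}, Xiao and Yang \cite{XY} replace \eqref{tv} by the penalized problem
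\begin{equation}\label{atv}
\min_{w,u}\ \sum\nolimits_i\Big(\|\vw_i\|+\frac{\beta}{2}\|\vw_i-D_iu\|^2\Big)+\frac{\mu}{2}\|Au-f\|^2,\qquad \beta>0.
\end{equation}
Their algorithm FTVCS alternates between $w$ and $u$, and linearizes the data term so that no system involving $A$ has to be solved. Their main result is that FTVCS converges to a solution of \eqref{atv} from every starting point. They refine it by a finite convergence property and a $q$-linear rate. This paper derives all three statements from one inequality.

\subsection{Some existing convergence analyses}\label{existing}
The analysis in \cite{XY} lifts the iteration to a map on $\R^{3n^2}$ and shows that this map is nonexpansive. It settles the equality case by two eigenvalue decompositions and refers to \cite{WYYZ} for the conclusion. The rate is bounded in terms of the spectral radius of a submatrix. That radius can equal one (see the end of Appendix \ref{AppA}), so the rate needs a further argument in general. Our comments concern the preprint \cite{XY}; a journal version is \cite{XYY}.

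The shortest alternative known to us is assembled from general theory. Problem \eqref{atv} is an additive half-quadratic formulation \cite{GY} of Huber regularization, and alternating minimization for such formulations is a preconditioned gradient method \cite{AIG,NN}; see \cite{LX} for an accelerated variant. Convergence then follows from the Baillon--Haddad and Krasnosel'ski\u{\i}--Mann theorems \cite{BC}.

A linear rate takes more work, since the objective is in general neither strongly convex nor piecewise quadratic. One may assume nondegeneracy and restricted strong convexity, as in \cite{LFP}. Otherwise one proves an error bound. For sums of Euclidean norms this was done by Tseng \cite{Tseng} and simplified by Zhou and So \cite{ZS}. The simplified route describes the solution set as an intersection of polyhedra, proves metric subregularity of the subdifferential of the norm, and combines the two by linear regularity of polyhedra, that is, by Hoffman's lemma \cite{Hoffman}. A further theorem converts the error bound into an $r$-linear \cite{BNP} or $q$-linear \cite{BLN} rate.

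\subsection{Contributions}
Our contribution is the proof, which needs none of the theorems just mentioned. The $u$-step is an orthogonal projection, so Pythagoras' theorem gives a descent inequality in the variable $u$ alone (Lemma \ref{key}). Global and finite convergence then take a few lines each. This part is a streamlining: it uses the classical Fej\'er argument \cite[Chapter 5]{BC} and two elementary estimates found in \cite{WYYZ,XY}, but avoids both the lifted map and the theory of averaged operators.

The main simplification is in the rate, where we never estimate the distance to the solution set. Suppose the ratio of successive errors tends to one along a subsequence. The descent inequality then shows that a limiting direction of the errors points \emph{into} the solution set. But such a direction must also be \emph{normal} to that set, a contradiction. The normality of limiting directions is due to Rockafellar \cite{Rock} for the proximal point algorithm, and to Bauschke, Krishan Lal and Wang \cite[Theorem 3.1]{BKW} for Fej\'er monotone sequences; we reprove what we need in two lines. We also use that the points with a given projection onto a disc form a singleton or a ray, a fact whose counterpart underlies \cite{ZS}. We have not seen these observations combined to prove a linear rate. The price of the short argument is that its factor $q$ is not explicit.

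Our theorems carry the same numbers as those of \cite{XY}, and do without the assumption $\cN(A)\cap\cN(D)=\{0\}$ made there. Two statements of \cite{XY} need a correction: the index set in Theorem 2.2 must be defined by a strict inequality, and Theorem 2.4 needs a bound on the step size. The proofs in \cite{XY} use such restrictions tacitly, and we show that the statements are false without them.

\subsection{Notation and organization}
Semicolons denote vertical stacking, so that $D=(D_1;\ldots;D_{n^2})$ and $w=(\vw_1;\ldots;\vw_{n^2})$. The proofs use only the linearity of the $D_i$. We write $\|\cdot\|$ for the Euclidean norm, $\cN(\cdot)$ for the null space, and $\|u\|_Q^2=\langle u,Qu\rangle$ for a positive semidefinite $Q$. The projection onto the disc of radius $1/\beta$ in $\R^2$ is
\[
\cP(x)=x/\max\{1,\beta\|x\|\},
\]
and $\cP$ acts pixel by pixel on $\R^{2n^2}$. Given a step size $\tau>0$, we set
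\[
\eta=\sqrt{\frac{\mu}{\beta\tau}},\qquad T=I-\tau A^\top A,\qquad H=D^\top D+\eta^2I,\qquad N=D^\top D+\eta^2T^2 .
\]
The matrix $H$ is positive definite.

Section \ref{algs} recalls the algorithms and states the theorems. Section \ref{examples} contains the examples and Section \ref{conclusion} some closing remarks. The proofs are in Appendices \ref{AppA} and \ref{AppB}.

\section{Algorithms and convergence results}\label{algs}

\subsection{Alternating minimization}
The minimizer of $\|\vw\|+\frac\beta2\|\vw-x\|^2$ over $\vw\in\R^2$ is the shrinkage $x-\cP(x)$. This gives the $w$-step. In the $u$-step, the data term of \eqref{atv} is replaced by $\frac{\mu}{2\tau}\|u-(u^k-\tau g_k)\|^2$, where $g_k=A^\top(Au^k-f)$.

\begin{algorithm}[FTVCS \cite{XY}]\label{ftvcs}
Given $u^0$, compute for $k=0,1,\ldots$
\begin{align*}
w^{k+1}&=Du^k-\cP(Du^k),\\
Hu^{k+1}&=D^\top w^{k+1}+\eta^2(u^k-\tau g_k).
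\end{align*}
\end{algorithm}

\begin{theorem}\label{conver}
Let $\mu,\beta>0$ and $0<\tau<2/\lambda_{\max}(A^\top A)$. For every starting point, the iterates $(w^k,u^k)$ of Algorithm \ref{ftvcs} converge to a solution $(w^*,u^*)$ of \eqref{atv}.
\end{theorem}

\begin{theorem}\label{finite}
Let the iterates of Algorithm \ref{ftvcs} have the limit $(w^*,u^*)$, and put $L=\{i:\|D_iu^*\|<1/\beta\}$. Then $\vw_i^k=\vw_i^*=0$ for all $i\in L$ and all but finitely many $k\ge1$. In the setting of Theorem \ref{conver}, and if $L\neq\emptyset$, there are at most $\|u^0-u^*\|_H^2/\omega^2$ exceptional $k$, where $\omega=\min_{i\in L}(1/\beta-\|D_iu^*\|)$.
\end{theorem}

\begin{theorem}\label{qline}
In the setting of Theorem \ref{conver}, there is $q\in(0,1)$, possibly depending on the starting point, such that
\[
\|u^{k+1}-u^*\|_H\le q\,\|u^k-u^*\|_H\qquad\mbox{for all }k\ge0.
\]
The same holds, with another $q\in(0,1)$, for the seminorm $\|\cdot\|_N$ used in \cite{XY}.
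\end{theorem}

These three theorems are proved in Appendix \ref{AppA}.

\subsection{The inexact alternating direction method}
To solve \eqref{tv} itself with a fixed $\beta$, Xiao and Yang add the multiplier term $-\langle\lambda,w-Du\rangle$ to \eqref{atv} and update $\lambda$ after each sweep. We use the scaled multiplier $y=\lambda/\beta$.\footnote{The shrinkage formula printed in \cite{XY} has the argument $D_iu^k-\lambda_i^k/\beta$. Minimizing the augmented Lagrangian stated there gives the plus sign used here.}

\begin{algorithm}[IADM \cite{XY}]\label{iadm}
Given $(u^0,y^0)$, compute for $k=0,1,\ldots$
\begin{align*}
w^{k+1}&=Du^k+y^k-\cP(Du^k+y^k),\\
Hu^{k+1}&=D^\top(w^{k+1}-y^k)+\eta^2(u^k-\tau g_k),\\
y^{k+1}&=y^k-(w^{k+1}-Du^{k+1}).
\end{align*}
\end{algorithm}

\begin{theorem}\label{augconv}
Let $\mu,\beta>0$ and $0<\tau<2/\lambda_{\max}(A^\top A)$. For every starting point, the iterates $(w^k,u^k)$ of Algorithm \ref{iadm} converge to $(Du^*,u^*)$, where $u^*$ solves \eqref{tv}.
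\end{theorem}

The argument in \cite{XY} is a reduction to \cite{HLHY} and requires $\tau\le1/\lambda_{\max}(A^\top A)$. Larger steps correspond to indefinite proximal terms, for which Li, Sun and Toh \cite{LST} developed a general theory. Appendix \ref{AppB} gives a direct proof.

\section{Examples}\label{examples}
We take $2\times2$ images with periodic differences, and $\beta=1$. The orthonormal images $a=\frac12(1;1;1;1)$ and $b=\frac12(1;1;-1;-1)$ satisfy $Da=0$, $D_ib=\pm(1;0)$ and $D^\top Db=4b$. Let $A=M^{1/2}(a^\top;b^\top)$ with $M\in\R^{2\times2}$ symmetric positive definite. Then $\cN(A)\cap\cN(D)=\{0\}$ and $\lambda_{\max}(A^\top A)=\lambda_{\max}(M)$. At $u=\xi_1a+\xi_2b$ with $\xi_2\ge1$, a step of Algorithm \ref{ftvcs} reads
\begin{equation}\label{plane}
\xi\ \mapsto\ \xi-\mathrm{diag}(\eta^2,\eta^2+4)^{-1}\big[(0;4)+\mu(M\xi-M^{1/2}f)\big].
\end{equation}

\subsection{The step size}
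Let $M=I$, $f=0$, $u^0=a$ and $y^0=0$. Both algorithms give $w^k=0$ and $u^k=(1-\tau)^ka$ for $k\ge1$. So neither converges when $\tau\ge2=2/\lambda_{\max}(A^\top A)$.

\subsection{The index set}
Let $M=I$, $\tau=1$, $\mu=4$, $f=(0;2)$ and $u^0=2b$. By \eqref{plane}, $u^k=(1+2^{-k})b$. Every pixel has $\|D_iu^*\|=1/\beta$, and yet $\|\vw_i^{k+1}\|=2^{-k}$ is never zero. Thus Theorem \ref{finite} fails if $L$ is defined with ``$\le$'', as it is in \cite{XY}.

\subsection{The norm}\label{exnorm}
Let $\tau=1$, $\mu=4/9$ and
\[
M=\begin{pmatrix}1.9&0.3\\0.3&1\end{pmatrix},\qquad
K=I-\mathrm{diag}(1,0.1)\,M=\begin{pmatrix}-0.9&-0.3\\-0.03&0.9\end{pmatrix}.
\]
Both $M$ and $2I-M$ are positive definite, and $K^2=0.819\,I$. Choose $f$ so that the bracket in \eqref{plane} vanishes at $\xi^*=(0;2)$. Then \eqref{plane} multiplies the error $\xi-\xi^*$ by $K$. From $\xi^0=(1;3)$, the errors at steps $2j$ and $2j+1$ are $0.819^j(1;1)$ and $0.819^j(-1.2;0.87)$, and $\xi_2\ge1$ throughout. The Euclidean error increases at every other step. Hence the $q$-linear rate must be understood in a weighted norm, as it is here and in the proof in \cite{XY}.

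\section{Concluding remarks}\label{conclusion}
The global, finite and $q$-linear convergence of FTVCS all follow from one descent inequality. That inequality holds with the disc replaced by any nonempty closed convex set. In the proof of the rate, the disc enters only once: if $\cP$ is constant to first order in some direction, then it is constant on a short segment in that direction. It would be useful to know which other regularizers have this property.

\appendix

\section{Proof of Theorems \ref{conver}, \ref{finite} and \ref{qline}}\label{AppA}
Define
\[
G(u)=D^\top\cP(Du)+\frac\mu\beta A^\top(Au-f),\qquad F(u)=u-H^{-1}G(u),\qquad U=\{u:G(u)=0\}.
\]
Eliminating $w^{k+1}$ from Algorithm \ref{ftvcs} gives $u^{k+1}=F(u^k)$, and $U$ is the set of fixed points of $F$. The optimality conditions of the convex problem \eqref{atv} are $w=Du-\cP(Du)$ and $u\in U$. A minimizer exists, because the objective is invariant under translations of $u$ by $\cN(A)\cap\cN(D)$, and is coercive when $u$ is restricted to the orthogonal complement. So $U\ne\emptyset$. The formula for $G$ shows that
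\begin{equation}\label{sol}
v\in U,\quad \cP(Du)=\cP(Dv),\quad Au=Av\qquad\Longrightarrow\qquad u\in U.
\end{equation}
The condition on $\tau$ says that $c=\frac\mu\beta\big(2-\tau\lambda_{\max}(A^\top A)\big)$ is positive.

\begin{lemma}\label{key}
For all $u,v\in\R^{n^2}$,
\begin{equation}\label{descent}
\|F(u)-F(v)\|_H^2\le\|u-v\|_H^2-\|\cP(Du)-\cP(Dv)\|^2-c\|A(u-v)\|^2 .
\end{equation}
\end{lemma}
\begin{proof}
Put $e=u-v$, $e^+=F(u)-F(v)$ and $p=\cP(Du)-\cP(Dv)$. Then
\begin{equation}\label{normal}
He^+=D^\top(De-p)+\eta^2Te .
\end{equation}
This says that $r=(De-p;\eta Te)-(De^+;\eta e^+)$ is orthogonal to the range of $(D;\eta I)$. By Pythagoras' theorem,
\begin{equation}\label{pyth}
\|e^+\|_H^2+\|r\|^2=\|De-p\|^2+\eta^2\|Te\|^2 .
\end{equation}
Since $\cP$ is a projection onto a convex set, $\langle De,p\rangle\ge\|p\|^2$. Also $\|A^\top Ae\|^2\le\lambda_{\max}(A^\top A)\|Ae\|^2$. Expanding the two squares on the right of \eqref{pyth} therefore gives
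\begin{equation}\label{squares}
\|De-p\|^2\le\|De\|^2-\|p\|^2,\qquad \eta^2\|Te\|^2\le\eta^2\|e\|^2-c\|Ae\|^2,
\end{equation}
and \eqref{descent} follows.
\end{proof}

\begin{proof}
(Theorem \ref{conver}) Let $v\in U$. By \eqref{descent}, $\|u^k-v\|_H$ is nonincreasing, $\cP(Du^k)\to\cP(Dv)$ and $Au^k\to Av$. Hence $\{u^k\}$ has a cluster point $u^*$, and $u^*\in U$ by \eqref{sol}. Now take $v=u^*$. The sequence $\|u^k-u^*\|_H$ is nonincreasing and has a subsequence tending to zero. So $u^k\to u^*$, and $w^k\to Du^*-\cP(Du^*)=w^*$.
\end{proof}

\begin{proof}
(Theorem \ref{finite}) For $i\in L$ and large $k$ we have $\|D_iu^k\|<1/\beta$, and so $\vw_i^{k+1}=0$. For the count, suppose $\vw_i^{k+1}\ne0$ for some $i\in L$. Then $\|\cP(D_iu^k)\|=1/\beta$, while $\|\cP(D_iu^*)\|\le1/\beta-\omega$. By \eqref{descent}, this step lowers $\|u^k-u^*\|_H^2$ by at least $\omega^2$.
\end{proof}

\begin{proof}
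(Theorem \ref{qline}, for $\|\cdot\|_H$) Put $e^k=u^k-u^*$ and $t_k=\|e^k\|_H$. If $t_{k+1}=t_k$, then $u^k$ is a fixed point by \eqref{descent} and \eqref{sol}, so $t_k=0$. Thus $t_{k+1}<t_k$ whenever $t_k>0$, and the claim can fail only if all $t_k$ are positive and $t_{k+1}/t_k\to1$ along a subsequence. Suppose so. Pass to a further subsequence on which $e^k/t_k\to d$, where $\|d\|_H=1$, and take all limits along it. Dividing \eqref{descent} for the pair $(u^k,u^*)$ by $t_k^2$ gives
\begin{equation}\label{flat}
Ad=0,\qquad \cP(Du^k)=\cP(Du^*)+o(t_k).
\end{equation}

We claim that $u^*+\varepsilon d\in U$ for all small $\varepsilon>0$. By \eqref{sol}, it suffices to show for each pixel $i$ that $\cP(D_iu^*+\varepsilon D_id)$ equals $x=\cP(D_iu^*)$. If $\|D_iu^*\|<1/\beta$, then $\cP$ is the identity near $D_iu^*$, and \eqref{flat} gives $D_id=0$. Otherwise $\|x\|=1/\beta$, and $\cP(sx)=x$ for all $s\ge1$. The numbers $s_k=\max\{1,\beta\|D_iu^k\|\}$ tend to $s_*=\beta\|D_iu^*\|$, and
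\[
D_iu^k=s_k\cP(D_iu^k)=s_kx+o(t_k),\qquad D_iu^*=s_*x .
\]
Hence $D_id=\alpha x$ with $\alpha=\lim\,(s_k-s_*)/t_k$. Since $s_k\ge1$, we have $s_*>1$ or $\alpha\ge0$. In both cases $s_*+\varepsilon\alpha\ge1$ for small $\varepsilon>0$, which proves the claim.

Fix such an $\varepsilon$. By \eqref{descent}, the $H$-distance from $u^k$ to the solution $u^*+\varepsilon d$ is nonincreasing, so it is never below its limit $\varepsilon$. Therefore
\[
\varepsilon^2\le\|e^k-\varepsilon d\|_H^2=t_k^2-2\varepsilon\langle e^k,Hd\rangle+\varepsilon^2,
\qquad\mbox{that is,}\qquad 2\varepsilon\langle e^k/t_k,Hd\rangle\le t_k .
\]
In the limit $2\varepsilon\le0$, a contradiction.
\end{proof}

This completes the main argument. It remains to transfer the rate to the seminorm of \cite{XY}.

\begin{proof}
(Theorem \ref{qline}, for $\|\cdot\|_N$) For any pair $(u,v)$, relations \eqref{pyth} and \eqref{squares} give
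\begin{equation}\label{chain}
\|e^+\|_H^2+\|r\|^2+\|p\|^2\le\|e\|_N^2\le\|e\|_H^2-c\|Ae\|^2 .
\end{equation}
Let $p^k$ and $r^k$ belong to the pair $(u^k,u^*)$. The first inequality at step $k$ and the second at step $k+1$ yield
\[
\Delta_k:=\|e^k\|_N^2-\|e^{k+1}\|_N^2\ge\|r^k\|^2+\|p^k\|^2+c\|Ae^{k+1}\|^2 .
\]
Since $(D;\eta T)(u^k-u^{k+1})=r^k+(p^k;\eta\tau A^\top Ae^{k+1})$, there is a constant $C>0$ with $\|u^k-u^{k+1}\|_N^2\le C\Delta_k$ for all $k$. On the other hand, \eqref{chain} and the rate already proved give
\[
\|u^k-u^{k+1}\|_N\ge\|u^{k+1}-u^{k+2}\|_H\ge(1-q)\|e^{k+1}\|_H\ge(1-q)\|e^{k+1}\|_N .
\]
Hence $\|e^k\|_N^2\ge\big(1+(1-q)^2/C\big)\|e^{k+1}\|_N^2$.
\end{proof}

The spectral estimate of \cite{XY} can be read off as well. Put $R=(D;\eta T)H^{-1}(D;\eta I)^\top$ and $\zeta^k=(De^k-p^k;\eta Te^k)=(w^{k+1}-w^*;\eta Te^k)$. Then $\|e^{k+1}\|_N=\|R\zeta^k\|$ by \eqref{normal}, and $\|\zeta^k\|\le\|e^k\|_N$ by \eqref{squares}. For large $k$, the entries $\vw_i^{k+1}-\vw_i^*$ of $\zeta^k$ with $i\in L$ vanish. So $\|e^{k+1}\|_N^2\le\rho\|e^k\|_N^2$, where $\rho$ is the spectral radius of $R^\top R$ with those rows and columns deleted. This estimate alone does not give Theorem \ref{qline}. Indeed, $R$ fixes $(Dd;\eta d)$ for every $d\in\cN(A)$, so $\rho<1$ is impossible when $m<n^2$ and $L=\emptyset$, as in Section \ref{exnorm}.

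\section{Convergence of Algorithm \ref{iadm}}\label{AppB}
After $w$ is eliminated, a step of Algorithm \ref{iadm} is the continuous map $(u,y)\mapsto(u^+,y^+)$ given by
\[
H(u^+-u)=-D^\top\cP(Du+y)-\frac\mu\beta A^\top(Au-f),\qquad y^+=\cP(Du+y)+D(u^+-u).
\]
Its fixed points are the pairs with $y=\cP(Du+y)$ and $\beta D^\top y+\mu A^\top(Au-f)=0$. The first equation says that each $\beta y_i$ is a subgradient of $\|\cdot\|$ at $D_iu$, so together they are the optimality conditions of \eqref{tv}. Problem \eqref{tv} has a minimizer for the same reason as \eqref{atv}. Hence a fixed point $(\bar u,\bar y)$ exists.

\begin{proof}
(Theorem \ref{augconv}) Put $e=u^k-\bar u$, $z=y^k-\bar y$ and $p=\cP(Du^k+y^k)-\cP(D\bar u+\bar y)$, and let $e^+,z^+$ be the errors at step $k+1$. Equation \eqref{normal} holds again, and $z^+=p+D(e^+-e)$. So \eqref{pyth} holds with $r=(-z^+;\eta(Te-e^+))$. The projection inequality now reads $\langle De+z,p\rangle\ge\|p\|^2$, or equivalently
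\[
\|De-p\|^2\le\|De\|^2+\|z\|^2-\|z-p\|^2 .
\]
Inserting this and the second inequality of \eqref{squares} into \eqref{pyth}, we obtain
\[
\|e^+\|_H^2+\|z^+\|^2\le\|e\|_H^2+\|z\|^2-\|z-p\|^2-\eta^2\|Te-e^+\|^2-c\|Ae\|^2 .
\]
Thus the iterates are bounded, and the three subtracted terms tend to zero as $k\to\infty$. So do the increments
\[
e^+-e=(e^+-Te)-\tau A^\top Ae,\qquad z^+-z=(p-z)+D(e^+-e).
\]
By continuity, a cluster point $(u^*,y^*)$ of the iterates is a fixed point. Taking it as $(\bar u,\bar y)$, we see that $\|u^k-u^*\|_H^2+\|y^k-y^*\|^2$ decreases to zero. Finally, $w^{k+1}=Du^{k+1}+y^k-y^{k+1}\to Du^*$.
\end{proof}

\begin{thebibliography}{10}

\bibitem{AIG} {\sc M. Allain, J. Idier, and Y. Goussard}, {\em On global and local convergence of half-quadratic algorithms}, IEEE Trans. Image Process., 15 (2006), 1130--1142.

\bibitem{BC} {\sc H.H. Bauschke and P.L. Combettes}, {\em Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd ed., Springer, 2017.

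\bibitem{BKW} {\sc H.H. Bauschke, M. Krishan Lal, and X. Wang}, {\em Directional asymptotics of Fej\'er monotone sequences}, arXiv:2106.15037, 2021.

\bibitem{BNP} {\sc H.H. Bauschke, D. Noll, and H.M. Phan}, {\em Linear and strong convergence of algorithms involving averaged nonexpansive operators}, J. Math. Anal. Appl., 421 (2015), 1--20.

\bibitem{BLN} {\sc J.Y. Bello-Cruz, G. Li, and T.T.A. Nghia}, {\em On the Q-linear convergence of forward-backward splitting method and uniqueness of optimal solution to Lasso}, arXiv:1806.06333, 2018.

\bibitem{GY} {\sc D. Geman and C. Yang}, {\em Nonlinear image recovery with half-quadratic regularization}, IEEE Trans. Image Process., 4 (1995), 932--946.

\bibitem{HLHY} {\sc B. He, L.Z. Liao, D. Han, and H. Yang}, {\em A new inexact alternating directions method for monotone variational inequalities}, Math. Program., 92 (2002), 103--118.

\bibitem{Hoffman} {\sc A.J. Hoffman}, {\em On approximate solutions of systems of linear inequalities}, J. Res. Nat. Bur. Standards, 49 (1952), 263--265.

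\bibitem{LX} {\sc Y. Lei and J. Xie}, {\em A symmetric alternating minimization algorithm for total variation minimization}, arXiv:2002.09180, 2020.

\bibitem{LST} {\sc M. Li, D. Sun, and K.-C. Toh}, {\em A majorized ADMM with indefinite proximal terms for linearly constrained convex composite optimization}, SIAM J. Optim., 26 (2016), 922--950.

\bibitem{LFP} {\sc J. Liang, J. Fadili, and G. Peyr\'e}, {\em Local linear convergence of forward-backward under partial smoothness}, arXiv:1407.5611, 2014.

\bibitem{NN} {\sc M. Nikolova and M.K. Ng}, {\em Analysis of half-quadratic minimization methods for signal and image recovery}, SIAM J. Sci. Comput., 27 (2005), 937--966.

\bibitem{Rock} {\sc R.T. Rockafellar}, {\em Advances in convergence and scope of the proximal point algorithm}, J. Nonlinear Convex Anal., 22 (2021).

\bibitem{ROF} {\sc L. Rudin, S. Osher, and E. Fatemi}, {\em Nonlinear total variation based noise removal algorithms}, Phys. D, 60 (1992), 259--268.

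\bibitem{Tseng} {\sc P. Tseng}, {\em Approximation accuracy, gradient methods, and error bound for structured convex optimization}, Math. Program., 125 (2010), 263--295.

\bibitem{WYYZ} {\sc Y. Wang, J. Yang, W. Yin, and Y. Zhang}, {\em A new alternating minimization algorithm for total variation image reconstruction}, SIAM J. Imaging Sci., 1 (2008), 248--272.

\bibitem{XY} {\sc Y. Xiao and J. Yang}, {\em A fast algorithm for total variation image reconstruction from random projections}, arXiv:1001.1774, 2010.

\bibitem{XYY} {\sc Y. Xiao, J. Yang, and X. Yuan}, {\em Alternating algorithms for total variation image reconstruction from random projections}, Inverse Probl. Imaging, 6 (2012), 547--563.

\bibitem{ZS} {\sc Z. Zhou and A.M.-C. So}, {\em A unified approach to error bounds for structured convex optimization problems}, Math. Program., 165 (2017), 689--728.

\end{thebibliography}
\end{document}
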